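# An Uncertainty Principle for the Regret in Linear Quadratic Adaptive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Janson showed that the regret of a certainty equivalent controller is matched to first order both by a formula in the system parameters and by a formula in the observed data. We ask how accurate such formulas can be, for any controller, and find that accuracy must be paid for in regret. Suppose the expected cumulative regret at time $T$ is at most $r$, where $\sqrt T\ll r\ll T$. Then, in the local asymptotic minimax sense, every estimator of the realized regret has root mean squared error at least $d^{3/2}\kappa T/r$, and the regret itself has standard deviation at least $d\kappa T/r$. Here $d$ is the number of inputs and $\kappa$ is an explicit system constant. The first constant is sharp for every $d$, and the second is sharp for $d=1$. At the optimal regret rate $\sqrt T$, neither kind of formula can be exact even to first order, outside a null set of systems. For Wang and Janson's algorithm we also derive the second-order limit law of the regret and an asymptotically exact confidence interval for it.

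## 1 Introduction

### 1.1 Problem statement

A controller that learns while it operates pays more than one that knows the system. Its user may want to know the size of this excess, either in advance or afterwards from the recorded trajectory. We study both tasks for the system

$$x_{t+1}=Ax_t+Bu_t+\varepsilon_t,\qquad \varepsilon_t\overset{iid}{\sim}\mathcal N(0,\sigma^2I_n),\tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^d$, fixed $x_0$, and unknown $\theta=[A,B]$. The stage cost is $c(x,u)=x^\top Qx+u^\top Ru$, with known $Q,R\succ0$.

Let $K$ be the optimal gain, and let $x_t^*$ be the trajectory it produces from $x_0$ under the same noise. The cumulative regret is the random variable

$$\mathcal R_T=\sum_{t=0}^{T}\big[c(x_t,u_t)-c(x_t^*,Kx_t^*)\big].\tag{2}$$

Wang and Janson (2021), henceforth WJ, describe the regret in two ways. A *parametric expression* $f_T(\theta)$ depends only on the system, and an *observable expression* $\hat f_T$ depends only on the data. For their algorithm they give one of each kind whose ratio to $\mathcal R_T$ tends to one.

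These results need a regret that exceeds the optimal order $\sqrt T$ by at least a power of $\log T$. WJ ask for analogues at the optimal order, and they remark that the regret varies greatly across their simulations. This suggests a broader question:

*How accurate can an expression for the regret be, if we may design both the algorithm and the expression?*

### 1.2 Our contribution

**A sharp uncertainty principle.** For either kind of expression, the product of the expected regret and the error of the expression is at least a constant times $T$ (Theorem 1). We find the best constant for observable expressions in all dimensions, and for parametric expressions in single-input systems (Theorem 2).

**No exact expression at the optimal rate.** If the regret is $O_p(\sqrt T)$, then at almost every system no expression of either kind has ratio to $\mathcal R_T$ tending to one (Theorem 3). So some departure from the optimal rate in WJ's results is unavoidable.

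**Second-order asymptotics for the WJ algorithm.** We find the limit law of the error in WJ's expressions. It changes type when the regret crosses $T^{2/3}$, and the error is generically at least of order $T^{1/3}$ (Theorem 4). A different observable expression breaks this barrier and gives an asymptotically exact confidence interval (Theorem 5 and Corollary 1).

### 1.3 Related work

The optimal regret rate is known. Simchowitz and Foster (2020) proved a $\sqrt T$ lower bound, and Wang and Janson (2022) proved a matching $O_p(\sqrt T)$ upper bound. Ziemann and Sandberg (2022) obtained lower bounds through the van Trees inequality. These results bound the size of the regret, whereas ours concern its fluctuations and its estimation. The closest results we know are WJ's first-order expressions. Section 5 discusses other work and the origins of our tools.

### 1.4 Preliminaries

**Assumption 1 (Stability).** All systems considered are stabilizable.

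Let $P$ be the positive definite solution of the Riccati equation, and put $\Psi=R+B^\top PB$, $K=-\Psi^{-1}B^\top PA$ and $L=A+BK$. These matrices are smooth in $\theta$, the matrix $L$ is stable, and

$$P=Q+L^\top PA,\qquad RK=-B^\top PL.\tag{3}$$

In particular $A=(I+BR^{-1}B^\top P)L$, so $A$ and $L$ have the same rank. For $h\in\mathbb R^{n\times d}$, the derivatives in the direction $[-hK,h]$ are

$$\dot P=0,\qquad \dot K=-\Psi^{-1}h^\top PL\tag{4}$$

(Simchowitz and Foster, 2020; see also WJ, Appendix F.1).

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Define

$$\Sigma=\sigma^2\sum_{j\ge0}L^j(L^j)^\top,\qquad M=PL\Sigma L^\top P,\qquad \kappa(\theta)=\sqrt2\,\sigma^2|M|,$$

$$q(h,h')=\operatorname{Tr}(\Psi^{-1}h^\top Mh'),\qquad q(h)=q(h,h).$$

Note that $\kappa>0$ unless $A=0$. A subscript $0$ on these matrices denotes evaluation at a reference system $\theta_0$.

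## 2 Algorithms

An algorithm chooses $u_t$ from the history up to $x_t$. It may be randomized and, unless stated otherwise, may know $T$. The data consist of $z_t=(x_t,u_t)$ for $0\le t\le T$, together with the algorithm's randomization.

**Replay.** Given a candidate system $\vartheta$, form the residuals $x_{t+1}-\vartheta z_t$. Simulate $\vartheta$ from $x_0$ under its own optimal gain, using these residuals as noise. Let $\mathcal R_T(\vartheta)$ be the observed cost minus the simulated cost. This function is computable from the data, and $\mathcal R_T(\theta)=\mathcal R_T$.

**Algorithm 1 (WJ).** Fix $\tau>0$, $\beta\in[1/2,1)$ and $\alpha$, with $\alpha>3/2$ if $\beta=1/2$. Let $\hat\theta_t$ be the least-squares estimate from the first $t$ transitions.

1. Set $\hat K_t=K(\hat\theta_{t-1})$. Use a known stabilizing gain instead if this is undefined, if its operator norm exceeds a constant $C_K>\|K\|$, or if $|x_t|>C_x\log t$.
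2. Apply $u_t=\hat K_tx_t+\eta_t$, with independent $\eta_t\sim\mathcal N(0,s_t^2I_d)$. Here $s_t^2=\tau^2t^{\beta-1}\log^\alpha t$ for $t\ge2$, and $s_0=s_1=\tau$.

We write $\nu_t=\sum_{i<t}s_i^2\sim\tau^2\beta^{-1}t^\beta\log^\alpha t$.

The second algorithm serves to show that our lower bounds are sharp.

**Algorithm 2 (Front-loaded exploration).** The inputs are a system $\theta_0$, a radius $\rho$, a slack $\delta\in(0,1)$ and a budget $r_T$. Put $m=\lfloor r_T\rfloor$ and $\Lambda=(1-\delta)(d\Psi_0)^{-1}$.

1. Let $\hat B_t$ be the $B$-block of the least-squares estimate from the first $t\wedge m$ transitions. Obtain $\hat A_t$ by regressing $x_{i+1}-\hat B_tu_i$ on $x_i$ for $i<t$. Project $[\hat A_t,\hat B_t]$ onto the ball $|\vartheta-\theta_0|\le2\rho$ to get $\hat\theta_t$, using $\theta_0$ when the estimate is undefined.
2. Apply $u_t=\hat K_tx_t+\eta_t$ with $\hat K_t=K(\hat\theta_{t-1})$. The $\eta_t$ are independent $\mathcal N(0,\Lambda)$ for $t<m$ and zero afterwards.
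3. At time $T$, compute
$$\hat f_T=\mathcal R_T(\hat\theta_T)+\frac{\sigma^2d^2\operatorname{Tr}M_0}{1-\delta}\,\frac{T}{r_T}.$$
4. (Optional.) With $r_T^\circ=(1-\delta/2)r_T$, enlarge the last input so that $u_T^\top Ru_T$ increases by $(r_T^\circ-\hat f_T)_+$.

## 3 Theoretical results

Our main result applies to every algorithm that respects a regret budget.

**Assumption 2 (Budget).** The sequence $r_T$ satisfies $r_T/\sqrt T\to\infty$ and $r_T/T\to0$. On a neighborhood $\Omega$ of $\theta_0$, for all large $T$,

$$\sup_{\theta\in\Omega}\mathbb E_\theta\mathcal R_T\le r_T,\qquad \sup_{\theta\in\Omega}\mathbb E_\theta|x_T|^4=o(r_T^2).$$

The second condition excludes a huge probing impulse just before time $T$, part of whose cost would fall outside the horizon.

**Theorem 1 (Uncertainty principle).** *Under Assumptions 1 and 2:*

*(a) The standard deviation of the regret satisfies*

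$$\liminf_{T\to\infty}\ \frac{r_T}{T}\,\sup_{\theta\in\Omega}\operatorname{SD}_\theta(\mathcal R_T)\ \ge\ d\,\kappa(\theta_0).$$

*(b) Every observable expression $\hat f_T$ satisfies*

$$\liminf_{T\to\infty}\ \frac{r_T}{T}\,\sup_{\theta\in\Omega}\|\mathcal R_T-\hat f_T\|_2\ \ge\ d^{3/2}\kappa(\theta_0).$$

The proof is in Appendix B. The order $T/r_T$ has a simple explanation. In the directions $[-hK,h]$ the data carry information of order at most $r_T$, so $h$ is uncertain at scale $r_T^{-1/2}$. In the same directions the replay function has curvature of order $T$.

This reasoning does not by itself give part (a), because a parametric expression has access to $\theta$. Part (a) bounds the $L^2$ error of every such expression, however irregularly it depends on $\theta$.

**Theorem 2 (Sharpness).** *Let $\kappa'>\kappa(\theta_0)$ and $\sqrt T\ll r_T\ll T$. For suitable $\delta$ and $\rho$, Algorithm 2 satisfies Assumption 2 on $\Omega=\{|\theta-\theta_0|<\rho\}$, with or without Step 4. For large $T$, each of the following is at most $d^{3/2}\kappa'T/r_T$, uniformly on $\Omega$:*

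1. *$\|\mathcal R_T-\hat f_T\|_2$, without Step 4;*
2. *$\operatorname{SD}_\theta(\mathcal R_T)$, without Step 4, provided $r_T=o(T^{2/3})$;*
3. *$\|\mathcal R_T-r_T^\circ\|_2$, and hence $\operatorname{SD}_\theta(\mathcal R_T)$, with Step 4.*

The proof is in Appendix C. Thus Theorem 1(b) is sharp for all $d$, and Theorem 1(a) is sharp for $d=1$ and within a factor $\sqrt d$ otherwise. Step 4 deliberately wastes cost. Its purpose is to show that the variance bound has the right order for every budget.

At the optimal rate, the error $T/r_T$ becomes as large as the regret. The next theorem makes this precise with no moment or uniformity assumptions.

**Theorem 3 (No exact expression at the optimal rate).** *Fix an algorithm that does not use $T$, statistics $\hat f_T$, and Borel functions $f_T$. The set of stabilizable $\theta$ at which*

$$\mathcal R_T=O_p(\sqrt T),\qquad f_T(\theta)=O(\sqrt T),\qquad \mathcal R_T-f_T(\theta)-\hat f_T=o_p(\sqrt T)$$

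*all hold has Lebesgue measure zero. In particular, at almost every system where $\mathcal R_T=O_p(\sqrt T)$, neither $\mathcal R_T/f_T(\theta)$ nor $\mathcal R_T/\hat f_T$ tends to one in probability.*

The proof is in Appendix D. Wang and Janson (2022) show that Algorithm 1 with $\beta=1/2$ and $\alpha=0$ has regret $O_p(\sqrt T)$. Hence WJ's two ratio limits cannot be extended to that case by adding correction terms of the same kind.

### 3.1 Parametric expressions

We now turn to Algorithm 1, for which WJ's parametric expression is asymptotic to $\nu_T\operatorname{Tr}\Psi$. Let $\mathbb W$ be a standard $n\times d$ matrix Brownian motion, and let $\zeta$ be an independent standard normal variable. Put

$$Y_s=s^{-\beta}\mathbb W(s^\beta),\qquad \gamma^2=\sum_{j\ge1}|PL^jB|^2.$$

**Theorem 4.** *Under Algorithm 1,*

$$\mathcal R_T=\nu_T\operatorname{Tr}\Psi+\frac{\sigma^2T}{\nu_T}\,\mathcal Q_T+2\sigma\sqrt{\nu_T}\,\mathcal G_T,$$

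*where*

$$(\mathcal Q_T,\mathcal G_T)\ \xrightarrow{D}\ \Big(\int_0^1q(Y_s)\,ds,\ \ \operatorname{Tr}(B^\top PY_1)+\gamma\zeta\Big).$$

*With the plug-in value $\operatorname{Tr}\Psi(\hat\theta_T)$ in place of $\operatorname{Tr}\Psi$, the same statement holds with $\operatorname{Tr}(B^\top PY_1)$ deleted from the limit.*

The proof is in Appendix E. When $LB\ne0$, the error of both expressions is non-Gaussian for $\beta<2/3$ and Gaussian for $\beta>2/3$. Its order, $T/\nu_T+\sqrt{\nu_T}$, is never below $T^{1/3}$.

### 3.2 Observable expressions

Replay removes the Gaussian term. Let $Z,Z'$ be independent $n\times d$ standard Gaussian matrices.

**Theorem 5.** *Under Algorithm 1,*

$$\frac{\nu_T}{\sigma^2T}\big(\mathcal R_T-\mathcal R_T(\hat\theta_T)\big)\ \xrightarrow{D}\ q(Z)+2\sqrt{\frac{\beta}{2-\beta}}\;q(Z,Z').$$

Let $c_p(\theta)$ be the $p$-quantile of this limit.

**Corollary 1.** *If $A\neq0$ and $0<p<1$, the observable interval*

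$$\mathcal R_T(\hat\theta_T)+\frac{\sigma^2T}{\nu_T}\Big[c_{p/2}(\hat\theta_T),\ c_{1-p/2}(\hat\theta_T)\Big]$$

*contains $\mathcal R_T$ with probability tending to $1-p$.*

Both proofs are in Appendix E.

## 4 The single-input case

In place of simulations, we compare the constants when $d=1$ and $LB\ne0$. The table lists the leading-order regret times the asymptotic standard deviation of the error, divided by $\kappa T$. The entries for Algorithm 1 are computed from the limit laws in Theorems 4 and 5, using the entrywise covariance $\operatorname{Cov}(Y_s,Y_t)=\max(s,t)^{-\beta}$.

| Algorithm and expression | Normalized product |
|---|---|
| Lower bound, either kind of expression | $1$ |
| Algorithm 2 | arbitrarily close to $1$ |
| Algorithm 1, replay | $\sqrt{(2+\beta)/(2-\beta)}<\sqrt3$ |
| Algorithm 1, expressions of Theorem 4, $\beta<2/3$ | $1/\sqrt{1-\beta}$ |
| Algorithm 1, expressions of Theorem 4, $\beta>2/3$ | $\infty$ |

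For example, take $\beta=0.9$ and $\alpha=0$. The regret has order $T^{0.9}$, the plug-in expression has error of order $T^{0.45}$, and replay has error of order $T^{0.1}$.

## 5 Detailed review of related work

**Closed-loop identification.** The role of the directions $[-hK,h]$ goes back to Polderman (1986), and they drive the lower bound of Simchowitz and Foster (2020). Liu (2026) and Vignola et al. (2026) study structured families in which these directions do not affect the optimal gain and polylogarithmic regret becomes possible. Faradonbeh et al. (2020) use the regret (2), and our Lemma 1 is a form of their regret decomposition.

**Regret distributions and inference.** Optimal logarithmic regret can be asymptotically deterministic, as in stochastic regression (Lai, 1986) and bandits (Fan and Glynn, 2022). Theorem 3 shows that linear quadratic control behaves differently. For bandits, trade-offs are known between expected regret and tail risk (Simchi-Levi et al., 2023), and between regret and inference on arm means (Simchi-Levi and Wang, 2023). Our target of inference is the realized regret itself.

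**Tools.** Theorem 1 combines the second-order score of Bhattacharyya (1946) with the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Theorem 3 uses the subsequence argument of Bahadur (1964). Simulating counterfactuals from inferred noise is standard in causal inference; see Buesing et al. (2019) for its use in reinforcement learning.

## 6 Discussion

Lower regret makes the regret both less predictable and harder to measure, at a rate we have determined. Three questions remain open.

1. **Several inputs.** For $d>1$, the best constant in Theorem 1(a) lies between $d\kappa$ and $d^{3/2}\kappa$. We have not determined it.
2. **The critical budget.** When $r_T$ is a fixed multiple of $\sqrt T$, Theorem 3 gives impossibility but not the best error constant.
3. **Unknown horizon.** Algorithm 2 uses $T$ and a neighborhood of the true system. We do not know whether the constant must increase when $T$ is unknown.

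## Appendix A. Preliminaries

### A.1 Notation

Sums over time run over $0\le t<T$ unless indicated. For a sequence, $|\cdot|$ is its $\ell^2$ norm over time. Constants are uniform over a fixed closed ball of stabilizable systems. Put

$$v_t=u_t-Kx_t\ \ (t<T),\qquad y_t=x_t-x_t^*,\qquad \mathcal D=\sum v_t^\top\Psi v_t,\qquad \Gamma=\sum v_tx_t^{*\top}.$$

Since $y_0=0$ and $y_{t+1}=Ly_t+Bv_t$, we have $|y|\le C|v|$. Also $|x^*|=O(\sqrt T)$ in every $L^p$.

Let $\mathcal F_t$ be the history through $u_t$. For adapted $a_t$, we use three standard bounds on the martingale $\sum\varepsilon_t^\top a_t$, and their analogues for the exploration noise:

- Its $L^p$ norm is at most $C_p\||a|\|_p$.
- It is $O_p(\sqrt{b_T})$ if $|a|^2=O_p(b_T)$.
- It is $O(\sqrt{b_T\log T})$ almost surely if $|a|^2=O(b_T)$ almost surely.

For a perturbation $[a,h]$ of $\theta$, write $\phi=a+hK$. If $[a,h]$ is the least-squares error after $t$ transitions, the normal equations are

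$$\phi\sum_{i<t}x_ix_i^\top+h\sum_{i<t}v_ix_i^\top=\sum_{i<t}\varepsilon_ix_i^\top,\qquad
\phi\sum_{i<t}x_iv_i^\top+h\sum_{i<t}v_iv_i^\top=\sum_{i<t}\varepsilon_iv_i^\top.\tag{5}$$

### A.2 Three lemmas on the regret

These lemmas hold for every algorithm. All lemmas are proved in Appendix F, without using any of the theorems.

**Lemma 1.** $\displaystyle \mathcal R_T=\mathcal D+2\sum\varepsilon_t^\top Py_{t+1}+u_T^\top Ru_T+O(|x_T|^2+|x_T^*|^2).$

**Lemma 2.** *There is a random variable $\Xi\ge0$ such that, simultaneously for all directions $X=[a,h]$ and all $\vartheta$ in the ball,*

$$\big|\nabla\mathcal R_T(\theta)[X]-2\operatorname{Tr}(L^\top Ph\Gamma)\big|\le C|\Gamma||\phi|+\Xi|X|,$$

$$\big|\nabla^2\mathcal R_T(\vartheta)[X,X]-2Tq(h)\big|\le CT|\phi||X|+C\big(\Xi+|v||x^*|+|v|^2+|\vartheta-\theta||x^*|^2\big)|X|^2.$$

*Moreover $\|\Xi\|_p\le C_p(\sqrt T+\||v|\|_{2p})$, and $\Xi=O_p(\sqrt T)$ whenever $|v|=O_p(\sqrt T)$.*

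**Lemma 3.** *Let $1\ll r\ll T$, and let $\hat\theta=\theta+[a,h]$ be a random point of the ball. Suppose that $|v|^2=o(T)$, $\Gamma=O(T/\sqrt r)$, $h=O(r^{-1/2})$ and $\phi=o(r^{-1/2})$. Then*

$$\mathcal R_T-\mathcal R_T(\hat\theta)=-2\operatorname{Tr}(L^\top Ph\Gamma)-Tq(h)+o(T/r).$$

*The orders may all be read in probability, or all in every $L^p$.*

## Appendix B. The proof of Theorem 1

### B.1 Proof outline

We put a prior on $\theta$ and construct a test variable $\psi$. It is orthogonal to functions of the data and, in part (a), nearly orthogonal to the mean regret. Its inner product with the regret has order $T$, while its $L^2$ norm has order $r=r_T$. Cauchy–Schwarz then gives the result. We may assume $\kappa(\theta_0)>0$.

The likelihood of the data is $p_\theta\propto\exp\big(-\sum|x_{t+1}-\theta z_t|^2/2\sigma^2\big)$. Let the prior be $\pi=\chi^4$ on an affine space of systems, where $\chi$ is smooth and compactly supported in $\Omega$. Expectations without a subscript include the prior.

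Let $X_j$ be a fixed finite number of smooth vector fields on this space, possibly depending on the data. Write $X_jg$ for the derivative of $g$ along $X_j$, and define

$$\xi_j=X_j\log p_\theta,\qquad b_j=\frac{\operatorname{div}(\pi X_j)}{\pi},\qquad \psi=\sum_j\big[(\xi_j+b_j)^2+X_j(\xi_j+b_j)\big].$$

**Lemma 4.** *For every $g$ that is smooth in $\theta$,*

$$\mathbb E[\psi g\mid\text{data}]=\mathbb E\Big[\sum_jX_j^2g\ \Big|\ \text{data}\Big].\tag{6}$$

*Suppose the variables $J_{jk}$ are smooth in $\theta$ and that, as $T\to\infty$,*

$$\|J_{jk}\|_2=O(r),\qquad \|X_j\xi_k+J_{jk}\|_2=o(r),\qquad \|X_jJ_{kl}\|_2=o(r^{3/2}),$$

$$\|b_j\|_4=o(\sqrt r),\qquad \|X_jb_j\|_2=o(r).$$

*Then $\mathbb E\psi^2=2\sum_{j,k}\mathbb EJ_{jk}^2+o(r^2)$.*

Both parts use the same family of directions. Let $E_j$ run over the standard basis of $\mathbb R^{n\times d}$. For a $d\times d$ matrix $H\succeq0$, put

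$$\Delta_j=M_0^{1/2}E_jH^{1/2}\Psi_0^{1/2}.$$

For a sequence $w_t\in\mathbb R^d$, to be specified, put

$$W=\Psi_0^{1/2}\Big(\sum w_tw_t^\top\Big)\Psi_0^{1/2},\qquad J_{jk}=\sigma^{-2}\sum w_t^\top\Delta_j^\top\Delta_kw_t.$$

Up to the ordering of indices, $J=\sigma^{-2}M_0\otimes H^{1/2}WH^{1/2}$. Direct calculation gives

$$\sum_jq_0(\Delta_j)=|M_0|^2\operatorname{Tr}H,\qquad \sum_{j,k}J_{jk}^2=\sigma^{-4}|M_0|^2\operatorname{Tr}\big((HW)^2\big).\tag{7}$$

Finally, finite expected regret makes the trajectory square integrable, so the martingale in Lemma 1 has mean zero. Assumption 2 then gives, uniformly near $\theta_0$,

$$\mathbb E_\theta\mathcal D\le r+o(r),\qquad |\mathbb E_\theta\mathcal R_T|\le r.\tag{8}$$

### B.2 Part (a)

If the lower limit is infinite there is nothing to prove. Otherwise pass to a subsequence attaining it. Along this subsequence, $\operatorname{SD}_\theta(\mathcal R_T)=O(T/r)=o(r)$ uniformly, so $\|\mathcal R_T\|_2\le r+o(r)$. The martingale in Lemma 1 has $L^2$ norm $O(\sqrt r)$, and $u_T^\top Ru_T\ge0$. Hence

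$$\|\mathcal D\|_2\le r+o(r).\tag{9}$$

Fix a full-dimensional prior supported within a small distance $\rho$ of $\theta_0$. Take

$$H=I,\qquad X_j(\theta)=[-\Delta_jK(\theta),\Delta_j],\qquad w_t=v_t.$$

Then $\xi_k=\sigma^{-2}\sum\varepsilon_t^\top\Delta_kv_t$. With the data held fixed, $X_j\varepsilon_t=-\Delta_jv_t$ and $X_jv_t=-(X_jK)x_t$. Therefore

$$X_j\xi_k+J_{jk}=-\sigma^{-2}\sum\varepsilon_t^\top\Delta_k(X_jK)x_t.\tag{10}$$

This martingale has $L^2$ norm $O(\sqrt T)=o(r)$. By (9), $\|J_{jk}\|_2=O(r)$. Also $|X_jJ_{kl}|\le C|v||x|$, which has $L^2$ norm $O(\sqrt{rT})=o(r^{3/2})$. Since $\pi=\chi^4$, the norms $\|b_j\|_4$ and $\|X_jb_j\|_2$ are finite constants. So Lemma 4 applies.

We have $\operatorname{Tr}(W^2)\le(\operatorname{Tr}W)^2\le(1+O(\rho))\mathcal D^2$. By (7) and (9),

$$\|\psi\|_2\le\sqrt2\,\sigma^{-2}|M_0|\,r\,\big(1+O(\rho)+o(1)\big).\tag{11}$$

Next,

$$X_j^2\mathcal R_T=\nabla^2\mathcal R_T[X_j,X_j]+\nabla\mathcal R_T[(\nabla X_j)X_j].$$

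By Lemma 2, (8) and $|\Gamma|\le|v||x^*|$, this equals $2Tq(\Delta_j)+o(T)$ in $L^1$. Thus (6) and (7) give

$$\mathbb E[\psi\mathcal R_T]=2Td|M_0|^2\big(1+O(\rho)+o(1)\big).\tag{12}$$

For fixed $\theta$, the martingales $\xi_j$ and (10) have mean zero, and $\mathbb E_\theta\xi_j^2=\mathbb E_\theta J_{jj}$. Consequently $\mathbb E_\theta\psi=\sum_j(b_j^2+X_jb_j)$. By (8),

$$\mathbb E\big[\psi\,\mathbb E_\theta\mathcal R_T\big]=O(r)=o(T).$$

Subtract this from (12), and use Cauchy–Schwarz with (11):

$$\sup_\Omega\operatorname{SD}_\theta(\mathcal R_T)\ge\frac{\mathbb E[\psi(\mathcal R_T-\mathbb E_\theta\mathcal R_T)]}{\|\psi\|_2}\ge d\,\kappa(\theta_0)\frac Tr\big(1-O(\rho)-o(1)\big).$$

Letting $\rho\downarrow0$ proves part (a).

### B.3 Part (b)

Now put the prior on the systems $\theta_0+[-hK_0,h]$, where $T^{1/4}h$ has a fixed density of the form $\chi^4$. For a fixed $\delta>0$, take

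$$w_t=u_t-K_0x_t,\qquad H=(W/r+\delta I)^{-2},\qquad X_j=[-\Delta_jK_0,\Delta_j].$$

These fields are bounded, and they depend on the data but not on $\theta$. Hence $X_j\xi_k=-J_{jk}$ and $X_jJ_{kl}=0$. Moreover $\|b_j\|_4=O(T^{1/4})$, $\|X_jb_j\|_2=O(\sqrt T)$, and $\operatorname{Tr}((HW)^2)\le r^2\operatorname{Tr}H$. Lemma 4 and (7) give

$$\mathbb E\psi^2\le2\sigma^{-4}|M_0|^2r^2\,\mathbb E\operatorname{Tr}H+o(r^2).$$

We may assume $\|\mathcal R_T-\hat f_T\|_2<\infty$. The statistic $\hat f_T$ is constant in $\theta$, and each $X_j$ has $\phi=O(T^{-1/4})$. By (6), Lemma 2 and (7),

$$\mathbb E[\psi(\mathcal R_T-\hat f_T)]=2T|M_0|^2\,\mathbb E\operatorname{Tr}H+o(T).$$

It remains to bound $\mathbb E\operatorname{Tr}H$ from below. We have $\mathbb E|w-v|^2\le CT^{-1/2}\,\mathbb E|x|^2=o(r)$, so (8) gives $\mathbb E\operatorname{Tr}W\le r+o(r)$. Jensen's inequality, applied to the eigenvalues of $W$, yields

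$$\mathbb E\operatorname{Tr}H\ge d\,(1/d+\delta)^{-2}-o(1).$$

By Cauchy–Schwarz,

$$\|\mathcal R_T-\hat f_T\|_2\ge\kappa(\theta_0)\frac Tr\Big(\frac{\sqrt d}{1/d+\delta}-o(1)\Big).$$

The supremum over $\Omega$ is at least this prior-averaged error. Letting $\delta\downarrow0$ proves part (b). ∎

## Appendix C. The proof of Theorem 2

All orders in this appendix hold in every $L^p$, uniformly over $\theta\in\Omega$ and $t\le T$. Write $r=r_T$ and $\tilde K_t=\hat K_t-K$, so that $v_t=\tilde K_tx_t+\eta_t$. We first omit Step 4.

Choose $\rho$ so small that $\operatorname{Tr}(\Psi\Lambda)\le1-3\delta/4$ on $\Omega$, and that the matrices $A+BK(\vartheta)$, for $\theta,\vartheta$ within $2\rho$ of $\theta_0$, are uniform strict contractions in a common norm. Then $z_t=O(1)$.

**Estimation error.** Given $\mathcal F_{t-1}$, the state $x_t$ has covariance $\sigma^2I$. For $1\le t<m$, the conditional covariance of $z_t$ is also bounded below, because $\hat K_t$ is bounded and $\mathcal F_{t-1}$-measurable. Centering $z_iz_i^\top$ by its conditional mean and applying Burkholder's inequality gives

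$$\sum_{i<t\wedge m}z_iz_i^\top\succeq c(t\wedge m)I,\qquad \sum_{i<t}x_ix_i^\top\succeq ctI,$$

outside an event of probability $O((t\wedge m)^{-k})$ for every $k$. Such events are negligible, since the projected estimates are bounded.

The first equation of (5) holds for every $t$ before projection, and the second holds for $t\le m$. Hence $\hat\theta_t-\theta$ and $\tilde K_t$ are $O((t\wedge m)^{-1/2})$, and the projection acts only on a negligible event.

For $t\ge m$ it follows that $\sum_{i<t}v_ix_i^\top=O(t/\sqrt m)$. The first equation of (5) then gives $\phi_t=O(t^{-1/2}+m^{-1})$. In the second equation at $t=m$, we have

$$\phi_m\sum_{i<m}x_iv_i^\top=O(1),\qquad \sum_{i<m}v_iv_i^\top=m\Lambda+O(\sqrt m),\qquad \sum_{i<m}\varepsilon_i(v_i-\eta_i)^\top=O(\sqrt{\log m}).$$

Set $h^\circ=m^{-1}\sum_{i<m}\varepsilon_i\eta_i^\top\Lambda^{-1}$. Using (4), we conclude that for $t>m$,

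$$\hat\theta_t-\theta=[-h^\circ K,h^\circ]+O\Big(t^{-1/2}+\frac{\log m}m\Big),\qquad
\tilde K_t=-\Psi^{-1}h^{\circ\top}PL+O\Big(t^{-1/2}+\frac{\log m}m\Big).\tag{13}$$

**Two expansions.** We have $|v|^2=O(m+T/m)=O(r)$. So $\sum x_tx_t^\top$ and $\sum x_tx_t^{*\top}$ both equal $T\Sigma+o(T)$. The times $t\le m$ contribute $O(\sqrt m)$ to $\Gamma$, and (13) therefore gives

$$\Gamma=-T\Psi^{-1}h^{\circ\top}PL\Sigma+o(T/\sqrt r).$$

By Lemma 3,

$$\mathcal R_T-\mathcal R_T(\hat\theta_T)=Tq(h^\circ)+o(T/r).\tag{14}$$

Equation (13) also gives

$$\sum(\tilde K_tx_t)^\top\Psi\tilde K_tx_t=Tq(h^\circ)+o(T/r)+O(\log^2T).$$

In Lemma 1, $\sum\eta_t^\top\Psi\eta_t=m\operatorname{Tr}(\Psi\Lambda)+O(\sqrt r)$. The cross term in $\mathcal D$, the martingale and the end terms are all $O(\sqrt r)$. Hence

$$\mathcal R_T=m\operatorname{Tr}(\Psi\Lambda)+Tq(h^\circ)+O(\sqrt r)+o(T/r).\tag{15}$$

In particular, Assumption 2 holds.

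**The constant.** The matrix $\sqrt m\,h^\circ$ is a normalized i.i.d. sum whose law does not depend on $\theta$. It converges with all moments to $\sigma Z\Lambda^{-1/2}$. At $\theta_0$,

$$q_0(\sigma Z\Lambda^{-1/2})=\frac{\sigma^2d}{1-\delta}\operatorname{Tr}(Z^\top M_0Z).$$

This variable has mean $\sigma^2d^2\operatorname{Tr}M_0/(1-\delta)$ and standard deviation $d^{3/2}\kappa(\theta_0)/(1-\delta)$. Replacing $q_0$ by $q$ changes it by $O(\rho)$ in $L^2$. For small $\delta$ and $\rho$, claim 1 follows from (14). Claim 2 follows from (15), because $\sqrt r=o(T/r)$ when $r=o(T^{2/3})$.

**Step 4.** By (14) and (15), $\hat f_T=m\operatorname{Tr}(\Psi\Lambda)+U$ with $U=O(\sqrt r+T/r)$. Therefore

$$(\hat f_T-r_T^\circ)_+\le(U-\delta r/4)_+\le\frac{U^2}{\delta r}=O(1+T^2/r^3)=o(T/r).$$

After Step 4, the regret minus $r_T^\circ$ equals the error in claim 1 plus $(\hat f_T-r_T^\circ)_+$. This proves claim 3. Assumption 2 still holds, because $x_T$ is unchanged and the expected regret is $r_T^\circ+o(r)$. ∎

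## Appendix D. The proof of Theorem 3

Suppose the set has positive measure. It then contains a compact set $E$ of positive measure, lying inside a ball of stabilizable systems, on which $A$ is invertible and $|f_T|\le C_0\sqrt T$ for all $T$. Since $M\succ0$ on $E$, we can fix $h$ with $q(h)>2C_0$ throughout $E$. Define

$$\Phi_T^\pm(\theta)=\theta\pm T^{-1/4}[-hK(\theta),h].$$

**Choosing a system.** For $\theta\in E$, let

$$\omega_T(\theta)=\mathbb E_\theta\min\big\{1,\ |\mathcal R_T-f_T(\theta)-\hat f_T|/\sqrt T\big\},$$

and set $\omega_T=1$ off $E$. By dominated convergence, $\int_E\omega_T\to0$.

The maps $\Phi_T^\pm$ tend to the identity in $C^1$ on the ball. They are thus eventually injective, with Jacobian at least $1/2$. Since $E$ is compact, $\operatorname{Leb}(\Phi_T^\pm(E)\setminus E)\to0$. Hence

$$\int_E\omega_T\circ\Phi_T^\pm\le2\int_E\omega_T+2\operatorname{Leb}\big(\Phi_T^\pm(E)\setminus E\big)\to0.$$

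So there are a point $\theta\in E$ and a subsequence along which $\omega_T(\theta_T^\pm)\to0$, where $\theta_T^\pm=\Phi_T^\pm(\theta)$. In particular, $\theta_T^\pm\in E$ eventually.

**Changing measure.** Under $\theta$, the total cost is $O_p(T)$, so the martingale in Lemma 1 is $O_p(\sqrt T)$. Because the algorithm does not use $T$,

$$c(x_T,u_T)=\mathcal R_T-\mathcal R_{T-1}+O_p(1)=O_p(\sqrt T).$$

Lemma 1 now gives $|v|^2=O_p(\sqrt T)$. The log likelihood ratio of $\theta_T^\pm$ to $\theta$ is therefore

$$\pm\frac{1}{\sigma^2T^{1/4}}\sum\varepsilon_t^\top hv_t-\frac1{2\sigma^2\sqrt T}\sum|hv_t|^2=O_p(1)$$

under $\theta$. Thus events whose probability vanishes under $\theta_T^\pm$ also have vanishing probability under $\theta$.

Under a system $\vartheta$, the regret equals the function $\mathcal R_T(\vartheta)$ of the data. It follows that, under $\theta$ and along the subsequence,

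$$\mathcal R_T(\vartheta)=f_T(\vartheta)+\hat f_T+o_p(\sqrt T)\qquad\text{for }\vartheta\in\{\theta,\theta_T^+,\theta_T^-\}.$$

**The contradiction.** The statistic $\hat f_T$ cancels in the second difference, so

$$\mathcal R_T(\theta_T^+)+\mathcal R_T(\theta_T^-)-2\mathcal R_T(\theta)\le4C_0\sqrt T+o_p(\sqrt T).$$

By Lemma 2, the left side is $2q(h)\sqrt T+o_p(\sqrt T)$. This contradicts $q(h)>2C_0$.

For the last assertion, suppose $\mathcal R_T=O_p(\sqrt T)$ and its ratio to an expression tends to one. The expression is then $O_p(\sqrt T)$, and its error is $o_p(\sqrt T)$. Apply the first assertion with the other expression set to zero. ∎

## Appendix E. The proof of Theorems 4 and 5 and Corollary 1

We use the following facts about Algorithm 1 from WJ (Appendices B.2, B.3 and G.3). Almost surely, the fallback gain is used only finitely often, and

$$|\hat\theta_t-\theta|+|\tilde K_t|=O\big(\sqrt{\log t/\nu_t}\big),\qquad |x_t|=O(\sqrt{\log t}),\tag{16}$$

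where $\tilde K_t=\hat K_t-K$. Note also that $\nu_t/(\sqrt t\log t)\to\infty$.

### E.1 Linearizing the estimates

The orders in this subsection hold almost surely until stated otherwise. By (16), $v_t\to0$. So $y_t\to0$ and $t^{-1}\sum_{i<t}x_ix_i^\top\to\Sigma$. Summing (16) over dyadic blocks gives

$$\sum_{i<t}|\tilde K_i|^k|x_i|^2=O\big(t(\log t/\nu_t)^{k/2}\big),\qquad k=1,2.$$

Put $G_t=\sum_{i<t}\varepsilon_i\eta_i^\top$. The martingale bounds and the strong law now yield

$$\sum_{i<t}v_ix_i^\top=O\big(t\sqrt{\log t/\nu_t}\big),\qquad \sum_{i<t}v_iv_i^\top=\nu_t(I+o(1)),$$

$$\sum_{i<t}\varepsilon_ix_i^\top=O(\sqrt{t\log t}),\qquad \sum_{i<t}\varepsilon_iv_i^\top=G_t+o(\sqrt{\nu_t}).$$

The first equation of (5) gives $\phi_t=O(\sqrt{\log t/t}+\log t/\nu_t)$. Hence $\phi_t=o(\nu_t^{-1/2})$ and $\phi_t\sum_{i<t}x_iv_i^\top=o(\sqrt{\nu_t})$. The second equation then gives

$$h_t:=\hat B_t-B=G_t/\nu_t+o\big(\nu_t^{-1/2}+|G_t|/\nu_t\big).\tag{17}$$

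For $t\ge2$ define $\tilde v_t=-\Psi^{-1}(G_{t-1}/\nu_{t-1})^\top PLx_t^*$, and set $\tilde v_0=\tilde v_1=0$. By (4), (17) and $y_t\to0$,

$$|\tilde K_tx_t-\tilde v_t|^2=o(1)\,U_t,\qquad U_t=\nu_{t-1}^{-1}\big(1+|G_{t-1}|^2/\nu_{t-1}\big)\big(1+|x_t^*|^2\big).$$

Since $\mathbb E\sum_{2\le t<T}U_t=O(T/\nu_T)$ and $T/\nu_T\to\infty$, we obtain

$$\sum|\tilde K_tx_t-\tilde v_t|^2=o_p(T/\nu_T).\tag{18}$$

### E.2 Passing to the limit

For each lag $j\ge0$, consider the process

$$s\mapsto(\sigma^2\nu_T)^{-1/2}\sum_{j\le t<sT}\varepsilon_t\eta_{t-j}^\top.$$

For fixed $j,k$, we have $\nu_T^{-1}\sum_{t<sT}\eta_{t-j}\eta_{t-k}^\top\to\mathbf 1_{\{j=k\}}s^\beta I$ in probability. Gaussian fourth moments give the Lyapunov condition. By the martingale functional central limit theorem, these processes converge jointly to $\mathbb W^{(j)}(s^\beta)$, where the $\mathbb W^{(j)}$ are independent standard matrix Brownian motions. Put $\mathbb W=\mathbb W^{(0)}$.

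Jointly with this convergence, $\sqrt{\nu_T}\,h_T/\sigma\to Y_1$, and

$$\mathcal Q_T:=\frac{\nu_T}{\sigma^2T}\sum(\tilde K_tx_t)^\top\Psi\tilde K_tx_t\xrightarrow{D}\int_0^1q(Y_s)\,ds,\qquad
\frac{\sqrt{\nu_T}}{\sigma T}\,\Gamma\xrightarrow{D}-\Psi^{-1}\bar Y^\top PL\Sigma,\tag{19}$$

where $\bar Y=\int_0^1Y_s\,ds$.

To prove (19), use (18) to replace $\tilde K_tx_t$ by $\tilde v_t$, and discard $\sum\eta_tx_t^{*\top}=O_p(\sqrt{\nu_T})$. By regular variation of $\nu_t$, the times $t<\delta T$ contribute asymptotically $O(\delta^{1-\beta})$ in $L^1$ to either normalized sum. The same bound holds for the integrals over $[0,\delta]$. Split $[\delta T,T]$ into finitely many blocks, freeze $G_{t-1}/\nu_{t-1}$ on each block, and apply the law of large numbers to $x_t^*x_t^{*\top}$. Asymptotic equicontinuity of the rescaled process $G$ makes the freezing error vanish as the partition is refined. Finally let $\delta\downarrow0$.

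### E.3 Conclusions

*Theorem 4.* Insert $v_t=\tilde K_tx_t+\eta_t$ into Lemma 1. The sum $\sum\eta_t^\top\Psi\eta_t$ has mean $\nu_T\operatorname{Tr}\Psi$ and variance $O(\sum s_t^4)=o(\nu_T)$. The end terms are $O_p(\log T)$.

Two other terms are martingales with predictable variation $O_p(T/\nu_T)=o_p(\nu_T)$. They are the cross term in $\mathcal D$ and the part of $\sum\varepsilon_t^\top Py_{t+1}$ driven by $\tilde K_tx_t$.

Apart from the term defining $\mathcal Q_T$, what remains is

$$2\sum_{j\ge0}\operatorname{Tr}\Big((PL^jB)^\top\sum_{j\le t<T}\varepsilon_t\eta_{t-j}^\top\Big).$$

After division by $2\sigma\sqrt{\nu_T}$, its tail in $j$ is geometrically small in $L^2$, uniformly in $T$. It therefore converges, jointly with $\mathcal Q_T$, to $\operatorname{Tr}(B^\top PY_1)+\gamma\zeta$.

For the plug-in version, (4) and (17) give

$$\nu_T\operatorname{Tr}\big(\Psi(\hat\theta_T)-\Psi\big)=2\operatorname{Tr}(B^\top PG_T)+o_p(\sqrt{\nu_T}).$$

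This cancels the term $j=0$. ∎

*Theorem 5.* Apply Lemma 3 with $r=\nu_T$. By (19), the limit is

$$2q(Y_1,\bar Y)-q(Y_1)=q(Y_1)+2q(Y_1,\bar Y-Y_1).$$

Entrywise, $\operatorname{Cov}(Y_s,Y_t)=\max(s,t)^{-\beta}$. Thus $\bar Y-Y_1$ is independent of $Y_1$, and its entries are independent centered Gaussians with variance $2/(2-\beta)-1=\beta/(2-\beta)$. ∎

*Corollary 1.* If $A\ne0$, the limit in Theorem 5 is a nonconstant polynomial in Gaussian variables. Its law has no atoms, has connected support, and depends continuously on $\theta$. Its quantiles are therefore continuous in $\theta$, and Slutsky's theorem gives the coverage. ∎

## Appendix F. The proof of lemmas

### F.1 Two identities

Write $\langle z,z'\rangle=\sum_{t=0}^T(x_t^\top Qx_t'+u_t^\top Ru_t')$ and $z_t^*=(x_t^*,Kx_t^*)$. For any sequence $e_t=(e_t^x,e_t^u)$ with $e_0^x=0$, define its forcing by $F_t=e_{t+1}^x-Ae_t^x-Be_t^u$. By (3), for $t<T$,

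$$x_t^{*\top}Qe_t^x+(Kx_t^*)^\top Re_t^u=x_t^{*\top}Pe_t^x-(x_{t+1}^*-\varepsilon_t)^\top Pe_{t+1}^x+(Lx_t^*)^\top PF_t.$$

Telescoping gives

$$\langle z^*,e\rangle=\sum\varepsilon_t^\top Pe_{t+1}^x+\sum(Lx_t^*)^\top PF_t+O(|x_T^*||e_T|).\tag{20}$$

If $F=0$, completing the square in the Riccati equation and telescoping gives

$$\langle e,e\rangle=\sum(e_t^u-Ke_t^x)^\top\Psi(e_t^u-Ke_t^x)+O(|e_T|^2).\tag{21}$$

The input $u_T$ enters $\mathcal R_T(\vartheta)$ only through the additive term $u_T^\top Ru_T$. In the next two proofs we may therefore set $u_T=Kx_T$.

### F.2 The proof of Lemma 1

Take $e=z-z^*$. Then $F=0$, $e^x=y$, and $e^u_t-Ke^x_t=v_t$. Apply (20) and (21) to $\mathcal R_T=2\langle z^*,e\rangle+\langle e,e\rangle$, and restore $u_T$. ∎

### F.3 The proof of Lemma 2

Let $e(\vartheta)$ be $z$ minus the replayed trajectory. It satisfies

$$e_0^x=0,\qquad e_{t+1}^x=\vartheta e_t,\qquad e_t^u=K(\vartheta)e_t^x+u_t-K(\vartheta)x_t,\tag{22}$$

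and $\mathcal R_T(\vartheta)=2\langle z,e\rangle-\langle e,e\rangle$.

Thus $e(\vartheta)$ is a causal linear filter of $z$, and $e^x_{t+1}$ is $\mathcal F_t$-measurable. The filter's coefficients and their first three derivatives in $\vartheta$ decay geometrically, uniformly on the ball. So $\mathcal R_T(\vartheta)$ is a quadratic form in $z$ whose matrix and first three derivatives have operator norms bounded uniformly in $T$.

**Gradient.** Let $\dot e$ be the derivative at $\theta$ in the direction $X$. Since $z-e(\theta)=z^*$, we have $\nabla\mathcal R_T(\theta)[X]=2\langle z^*,\dot e\rangle$. By (22), $\dot e$ has forcing $\phi y_t+hv_t$, and $|\dot e|\le C|z||X|$. Equation (20) gives

$$\tfrac12\nabla\mathcal R_T(\theta)[X]=\operatorname{Tr}(L^\top Ph\Gamma)+\operatorname{Tr}(L^\top P\phi\Gamma')+\sum\varepsilon_t^\top P\dot e^x_{t+1}+O(|x_T^*||z||X|),$$

where $\Gamma'=\sum y_tx_t^{*\top}$. The recursions for $y$ and $x^*$ imply

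$$\Gamma'-L\Gamma'L^\top=B\Gamma L^\top+\sum y_{t+1}\varepsilon_t^\top-y_Tx_T^{*\top}.$$

Since $L$ is stable, $|\Gamma'|$ is at most a constant times the norm of the right side. Include in $\Xi$ suitable multiples of $|x_T^*||z|$ and of the norms of the martingales above, with $X$ running over a basis. The gradient bound follows.

**Hessian.** Replace $z$ by $z^*$, and then $\vartheta$ by $\theta$. This changes the Hessian by at most

$$C\big(|v||x^*|+|v|^2+|\vartheta-\theta||x^*|^2\big).$$

The Gaussian vector $z^*$ has bounded mean and bounded covariance operator. Each entry of the resulting Hessian therefore has mean $O(T)$ and variance $O(T)$. By Gaussian hypercontractivity, it differs from its mean by $O(\sqrt T)$ in every $L^p$. Include these deviations, and $\sqrt T$ itself, in $\Xi$. The stated bounds on $\Xi$ follow from $|z|\le C(|x^*|+|v|)$.

Replacing $X$ by $[-hK,h]$ changes the mean Hessian by at most $CT|\phi||X|$. It remains to compute the mean in this direction, with $z=z^*$.

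Use dots for derivatives along $\theta+s[-hK,h]$ at $s=0$. Now $e(\theta)=0$, and (4) and (22) give

$$\dot e^u_t-K\dot e^x_t=\dot v_t:=\Psi^{-1}h^\top PLx_t^*.$$

The sequence $\dot e$ has zero forcing, and $\ddot e$ has forcing $2h\dot v_t$. The end terms in (20) and (21) have bounded expectation, and $\sum\mathbb Ex_t^*x_t^{*\top}=T\Sigma+O(1)$. Therefore

$$\mathbb E\langle z^*,\ddot e\rangle=2Tq(h)+O(|h|^2),\qquad \mathbb E\langle\dot e,\dot e\rangle=Tq(h)+O(|h|^2).$$

The second derivative is $2\langle z^*,\ddot e\rangle-2\langle\dot e,\dot e\rangle$, so its mean is $2Tq(h)+O(|h|^2)$. ∎

### F.4 The proof of Lemma 3

Apply Taylor's theorem on the segment from $\theta$ to $\hat\theta$, using Lemma 2. The error in the gradient term is $o(T/r)+O(\sqrt{T/r})$. The error in the Hessian term is $o(T)\cdot O(1/r)$. Both are $o(T/r)$. ∎

### F.5 The proof of Lemma 4

Given the data, $\theta$ has a smooth, compactly supported density proportional to $\pi p_\theta$. We have

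$$\pi p_\theta\,\psi=\sum_j\operatorname{div}\big(X_j\operatorname{div}(\pi p_\theta X_j)\big).$$

Two integrations by parts give (6). A single integration by parts gives, conditionally on the data,

$$\mathbb E[\xi_jg]=-\mathbb E[X_jg+b_jg].\tag{23}$$

Take $g=\xi_j^3$, whose conditional moments are finite, and apply Young's inequality. After averaging over the data,

$$\mathbb E\xi_j^4\le C\big(\mathbb E(X_j\xi_j)^2+\mathbb Eb_j^4\big)=O(r^2).$$

Put $\psi_0=\sum_j(\xi_j^2-J_{jj})$. The hypotheses now give $\|\psi_0\|_2=O(r)$ and $\|\psi-\psi_0\|_2=o(r)$.

Replace $g$ by $\xi_kg$ in (23). Since $\|X_j\xi_k+J_{jk}+b_j\xi_k\|_2=o(r)$, we obtain

$$\mathbb E[(\xi_j\xi_k-J_{jk})g]=-\mathbb E[\xi_kX_jg]+o(r)\|g\|_2.\tag{24}$$

First use (24) with $k=j$ and $g=\psi_0$, and sum over $j$. As $X_j\psi_0=\sum_k(2\xi_kX_j\xi_k-X_jJ_{kk})$, Hölder's inequality gives

$$\mathbb E\psi_0^2=2\sum_{j,k}\mathbb E[\xi_j\xi_kJ_{jk}]+o(r^2).$$

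Then use (24) with $g=J_{jk}$, which gives $\mathbb E[\xi_j\xi_kJ_{jk}]=\mathbb EJ_{jk}^2+o(r^2)$. Combining the last two equations proves the lemma. ∎
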